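# Bernoulli Random Projection Attains the Gaussian Oracle Error in Every Orthonormal Basis, up to an Exponentially Small Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—With $M$ Gaussian measurements of a $K$-sparse signal, the oracle receiver has mean noise gain $K/(M-K-1)$ in every orthonormal sparsity basis. This article proves that a symmetric Bernoulli matrix does at least as well in every basis, provided that $M\ge K+2$, that $M$ exceeds an absolute constant, and that the receiver uses a ridge parameter of at least $e^{-cM}$. If the parameter is also at most $M^{-7}$, the two gains agree within a relative error $O(\log M/M)$. The regularization cannot be removed: for any $M>K$, the mean least squares error is unbounded over bases. We also extend the optimal Rudelson–Vershynin bound on the least singular value to a Bernoulli matrix restricted to an arbitrary fixed subspace, for all $M\ge K$ and with constants independent of the ambient dimension.**

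***Index Terms*—Oracle receiver, Bernoulli random matrices, sparsity basis, least singular value, universality**

## I. Introduction

Random projections are attractive in compressed sensing because one matrix can serve any sparsity basis. For Gaussian matrices this is exact, by rotation invariance. The receiver that knows the support then has an error given by the Wishart formula, whatever the basis [3], [6].

Bernoulli matrices are easier to implement, but they are not rotation invariant. Song, Chen, and Gu [15] studied their oracle error under measurement noise and sensing matrix perturbation. Their Gaussian formula covers every basis, whereas their Bernoulli bounds assume the identity basis and a large ratio $M/K$. They left a closed form as an open question.

In a general basis, the entries within a row of the effective matrix are dependent, and their joint law may have arbitrary arithmetic structure. Concentration estimates cope with this when $M/K$ stays above one. They do not resolve the error when only a few measurements are spare. This article treats every basis down to $M=K+2$, where the Gaussian mean first becomes finite.

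### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $s_{\min}$ the least singular value. For $v\in\mathbb R^N$, put
$$\|v\|_{\mathbb T}=\operatorname{dist}(v,\pi\mathbb Z^N),\qquad \varphi(v)=\prod_j\cos v_j .$$
Then $|\varphi(v)|\le e^{-\|v\|_{\mathbb T}^2/2}$. The vector $\xi$ is uniform on $\{\pm1\}^N$, so $\varphi$ is its characteristic function. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants with subscripts stay fixed.

### B. Problem setup

We use the model of [15],
$$y=(A+E)x+n,\qquad x=\Psi\theta .$$
Here $\Psi$ is a fixed $N\times N$ orthonormal matrix, and $\theta$ is supported on a fixed set $\Omega$ of size $K$. The $M\times N$ matrix $A$ has independent entries uniform on $\{\pm\sigma_A\}$. The entries of $E$ and $n$ are independent centered Gaussians with variances $\sigma_E^2$ and $\sigma_n^2$. The objects $A,E,n,\theta$ are independent, and $0<p_x=\mathbb E\|x\|^2<\infty$. Put
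$$U=\Psi_\Omega,\qquad B=AU/\sigma_A,\qquad R=(B^{\mathsf T}B+\lambda I)^{-1}.$$
Thus $U$ is an arbitrary $N\times K$ matrix with orthonormal columns. The regularized oracle receiver and its normalized error are
$$\widehat x=\sigma_A^{-1}URB^{\mathsf T}y,\qquad \mathrm{mse}_0=\mathbb E\|x-\widehat x\|^2/p_x .$$
The choice $\lambda=0$ gives least squares.

## II. Main Result

As in [15], let $\gamma=M/K$, $\eta=\sigma_A^2/\sigma_E^2$, and $\mathrm{MSNR}=\sigma_A^2p_x/\sigma_n^2$. Also put
$$\nu=\frac1\eta+\frac1{\mathrm{MSNR}},\qquad \gamma_G=\frac{M-K-1}{K}.$$
For a Gaussian sensing matrix, least squares has $\mathrm{mse}_0=\nu/\gamma_G$ [15, Proposition 2].

**Proposition 1** (Mean noise gain in every basis). *There are absolute constants $c_*,C,M_0>0$ such that the following holds for all $M\ge M_0$, $1\le K\le M-2$, $N\ge K$, and $U$. If $\lambda\ge e^{-c_*M}$, then*
$$\mathbb E\operatorname{tr}R\le\frac{K}{M-K-1}.\tag{1}$$
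*If in addition $\lambda\le M^{-7}$, then*
$$\mathbb E\,[\operatorname{tr}R-\lambda\operatorname{tr}R^2]\ge\Big(1-\frac{C\log M}{M}\Big)\frac{K}{M-K-1}.\tag{2}$$

**Corollary 1** (Oracle error). *Let $M\ge M_0$ and $K\le M-2$.*

*(a) If $e^{-c_*M}\le\lambda\le\min(\nu,M^{-7})$, then*
$$\Big(1-\frac{C\log M}{M}\Big)\frac{\nu}{\gamma_G}\le\mathrm{mse}_0\le\frac{\nu}{\gamma_G}.$$

*(b) The event $\mathcal G=\{s_{\min}(B)^2\ge e^{-c_*M/2}\}$ has probability at least $1-Ce^{-cM}$. Conditionally on $\mathcal G$, least squares has normalized mean square error $(1+O(\log M/M))\,\nu/\gamma_G$.*

**Remark 1.** The bound (1) has no error term, and nothing in the statements depends on $N$ or on the coherence of $\Psi$. The receiver can check $\mathcal G$ from the matrix alone.

**Remark 2.** Section IV shows that the scale $e^{-c_*M}$ is necessary up to the value of $c_*$. It also shows that the relative error in (2) is optimal up to the logarithm.

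The second result controls the whole lower tail, including the square case.

**Proposition 2** (Least singular value in every basis). *For all $1\le K\le M$, $N\ge K$, $U$, and $\varepsilon\ge0$,*
$$\mathbb P\Big(s_{\min}(B)\le\varepsilon\big(\sqrt M-\sqrt{K-1}\big)\Big)\le(C\varepsilon)^{M-K+1}+Ce^{-cM}.\tag{3}$$

**Remark 3.** For $\Psi=I$ this is the Bernoulli case of [13, Theorem 1.1]. The scale and the exponent are those of a Gaussian matrix.

## III. Theoretical Analysis

We take $\sigma_A=1$, except in the proof of Corollary 1. Let $V$ be the range of $U$, let $u_j$ be the rows of $U$, and put $\ell_j=\|u_j\|^2$. Then $\ell_j\le1$ and $\sum_j\ell_j=K$. The rows $b_i$ of $B$ are independent copies of $U^{\mathsf T}\xi$, which is isotropic and uniformly sub-Gaussian.

### A. Preparation

We use four known results. In (a) and (c), $g$ is a standard Gaussian vector of $V$, so $g_j\sim\mathcal N(0,\ell_j)$.

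**Lemma 1** (Standard inequalities).

*(a) [9] Let $T$ be a symmetric set of unit vectors of $V$, and $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$. With probability at least $1-2e^{-t^2}$, all $v\in T$ satisfy $|\|Av\|-\sqrt M|\le C(w(T)+t)$. In particular, with probability at least $1-2e^{-cM}$, we have $\|B\|\le C\sqrt M$ if $M\ge K/2$, and $s_{\min}(B)\ge\sqrt M/2$ if $M\ge C_0K$.*

*(b) [14] Let $X$ have independent, centered, unit-variance coordinates with sub-Gaussian norms bounded by an absolute constant. For fixed $W\succeq0$, a fixed vector $f$, and $m\ge1$,*
$$\mathbb P\big(X^{\mathsf T}WX>C(\operatorname{tr}W+m\|W\|)\big)\le2e^{-m},$$
$$\mathbb P\big((X+f)^{\mathsf T}W(X+f)<\tfrac14\operatorname{tr}W\big)\le2e^{-c\operatorname{tr}W/\|W\|}.$$

*(c) (Geometric Brascamp–Lieb inequality [1], in Gaussian form.) For nonnegative functions $f_j$ and $G\sim\mathcal N(0,1)$, with products over $\ell_j>0$,*
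$$\mathbb E\prod_j f_j(g_j/\sqrt{\ell_j})^{\ell_j}\le\prod_j(\mathbb Ef_j(G))^{\ell_j}.$$

*(d) [17, Section 8.3] For a class of sets of VC dimension $D$ and $k$ i.i.d. samples, the expected largest difference between empirical and true probabilities is at most $C\sqrt{D/k}$.*

**Lemma 2** (Weighted small balls). *Let $f,v\in\mathbb R^N$, $\kappa>0$, and $s\sim\mathcal N(0,2/\kappa^2)$. Then*
$$\mathbb E\exp\big(\langle\xi,f\rangle-\langle\xi,v\rangle^2/\kappa^2\big)\le e^{\|f\|^2}\,\mathbb E\,e^{-\|sv\|_{\mathbb T}^2/5}.$$

*Proof.* The left side equals $\mathbb E\prod_j\cosh(f_j+\mathrm i sv_j)$. For real $\alpha,\beta$,
$$|\cosh(\alpha+\mathrm i\beta)|^2=\cosh^2\alpha\,\big(1-\sin^2\beta\,(1-\tanh^2\alpha)\big)\le e^{2\alpha^2-\sin^2\beta}.$$
Finally, $\frac12\sin^2\beta\ge\frac15\operatorname{dist}(\beta,\pi\mathbb Z)^2$. ∎

**Lemma 3** (Volume near the lattice). *For $D\ge1$ and $\delta>0$,*
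$$\operatorname{vol}_K\{v\in V:\|v\|\le4D\sqrt K,\ \|v\|_{\mathbb T}\le\delta\sqrt K\}\le(CD\delta)^K.$$

*Proof.* Put $h_j=\pi/(D\sqrt{\ell_j})$ and $f_j(t)=\exp(-D^2\operatorname{dist}(t,h_j\mathbb Z)^2/\delta^2)$. The integral of $f_j$ over one period is at most $\sqrt\pi\,\delta/D$. The suprema of the Gaussian density over consecutive periods sum to at most $C(1+1/h_j)$. Hence $\mathbb Ef_j(G)\le C\delta$. By Lemma 1(c),
$$\mathbb P(\|Dg\|_{\mathbb T}\le\delta\sqrt K)\le e^K\,\mathbb Ee^{-\|Dg\|_{\mathbb T}^2/\delta^2}\le(C\delta)^K.$$
The density of $Dg$ on the ball in question is at least $(CD)^{-K}$. ∎

### B. Arithmetic structure

The next lemma says that a vector of $V$ cannot be both near the lattice and nearly annihilated by $A$, unless it is small or extremely large.

**Lemma 4** (No structured null vectors). *Let $M\ge K/2$ and $h=\max(1,K-M)$. With probability at least $1-Ce^{-cM}$,*
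$$\|v\|_{\mathbb T}^2+\frac{\|Av\|^2}{M}\ge c\min(\|v\|^2,M)\quad\text{for all }v\in V,\ \|v\|\le\sqrt M\,e^{cM/h}.\tag{4}$$
*For a fixed $A$ satisfying (4), every unit $v\in V$ with $Av=0$ satisfies*
$$\mathbb E_\xi\exp\big(\langle\xi,f\rangle-\langle\xi,v\rangle^2/\varepsilon^2\big)\le C\varepsilon e^{\|f\|^2}\quad\text{for all }f\text{ and }\varepsilon\ge e^{-c_1M/h}.\tag{5}$$

*Proof.* By Lemma 1(a), it suffices to prove (4) for $M\le C_0K$ and large $K$. We may also assume $\|B\|\le C\sqrt M$. Write $\mathcal N(v)=\|v\|_{\mathbb T}+\|Av\|/\sqrt M$.

*1) Small vectors.* Let $T$ consist of the unit vectors of $V$ that have norm at most $\rho$ outside some set $J$ of at most $\rho^2K$ coordinates. For such a vector,
$$\langle g,v\rangle\le\rho\|g\|+\|g_J\|\le\rho\|g\|+\sqrt{\rho K}+\Big(\rho\sum_jg_j^4\Big)^{1/2},$$
where we split the coordinates at level $\rho^{-1/2}$. Therefore $w(T)\le4\sqrt{\rho K}$. Fix $\rho\le1/2$ so small that $\|Av\|\ge\sqrt M/2$ on $T$ with probability $1-2e^{-cM}$.

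If $\|v\|\le\rho\sqrt K$, at most $\rho^2K$ coordinates exceed $\pi/2$ in modulus. If also $\|v\|_{\mathbb T}<\rho\|v\|$, then $v/\|v\|\in T$. Thus
$$\mathcal N(v)\ge\rho\|v\|\quad\text{for }\|v\|\le\rho\sqrt K.\tag{6}$$

*2) A shortest exception.* Let $\mu\le\rho^2/2$ be a constant, chosen below. Suppose that some vector in the range of (4) has norm at least $\rho\sqrt K$ and $\mathcal N\le\mu\sqrt K$. Take a shortest one, $v_0$. Choose $D\in\{\rho,2\rho,4\rho,\dots\}$ with $D\sqrt K\le\|v_0\|<2D\sqrt K$.

For $0\le s\le1/2$, apply (6) or minimality to $sv_0$, and subtract $\|sAv_0\|/\sqrt M\le s\mu\sqrt K$. This gives
$$\|sv_0\|_{\mathbb T}\ge\tfrac12\sqrt K\min(\rho sD,\mu).$$
Let $S_D$ be the deterministic set of $v\in V$ such that
$$\|v\|\le4D\sqrt K,\quad\|v\|_{\mathbb T}\le2\mu\sqrt K,\quad\|sv\|_{\mathbb T}\ge\tfrac14\sqrt K\min(\rho sD,\mu)\ \ (0\le s\le\tfrac12).$$
The ball of radius $\mu\sqrt K/2$ about $v_0$ lies in $S_D$, because $\mu\le\rho D/2$. Its volume is at least $\mu^K$. All its points satisfy $\|Av\|\le\kappa\sqrt M$, where $\kappa=C\mu\sqrt K$.

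*3) First moment.* For fixed $v\in S_D$, Lemma 2 gives
$$\mathbb Ee^{-\langle\xi,v\rangle^2/\kappa^2}\le\frac{C\mu}{\rho D}+Ce^{-c\mu^2K}.$$
The first term dominates if the exponent constant in (4) is small in terms of $\mu$ and $K$ is large. Independence of the rows and Markov's inequality then yield
$$\mathbb P(\|Av\|\le\kappa\sqrt M)\le(C\mu/(\rho D))^M.$$
Put $\bar D=\max(D,1)$. By Lemma 3, Fubini's theorem, and Markov's inequality, an exception at level $D$ has probability at most
$$\mu^{-K}(C\bar D\mu)^K\Big(\frac{C\mu}{\rho D}\Big)^M\le\Big(\frac{C\mu}{\rho^2}\Big)^M\bar D^{\,h}.$$
In the range of (4), $\bar D^h\le C^M$. Choose $\mu$ so that the last display is at most $e^{-M}$. There are $O(M)$ levels, so (4) follows.

Finally, (4) and Lemma 2 bound the left side of (5) by $e^{\|f\|^2}(C\varepsilon+e^{-cM}+2e^{-M/4})$. This proves (5) for small $c_1$. ∎

### C. Proof of Proposition 2

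Put $r=M-K+1$. We may assume $\varepsilon\le1$. First suppose that $K$ is large and $r\le c_2K$, with $c_2$ small.

*1) Two exceptional events.* If $B$ has rank below $K$, one of its first $K$ rows lies in the span of the other $K-1$. Apply Lemma 4 to those $K-1$ rows, and use (5) with $f=0$ for a unit vector that they annihilate. A union bound gives $\mathbb P(\operatorname{rank}B<K)\le Ce^{-cK}$.

Next, for a small absolute $\delta$, the following holds with probability $1-Ce^{-cK}$:

(S) Every unit $p\in\mathbb R^M$ with $\|B^{\mathsf T}p\|\le\delta\sqrt K$ has more than $\delta M$ coordinates of modulus at least $\delta/\sqrt M$.

Indeed, a unit vector without that many such coordinates is within $3\delta$ of a fixed net of the $\delta M$-sparse unit vectors. This net has at most $(C/\delta^2)^{\delta M}$ points. For each net point $q$, apply Lemma 1(b) to $X=A^{\mathsf T}q$ and $W=UU^{\mathsf T}$. It gives $\|B^{\mathsf T}q\|\ge\sqrt K/2$ with probability $1-2e^{-cK}$. A union bound and $\|B\|\le C\sqrt K$ prove (S).

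*2) Reduction to $O(r)$ rows.* Suppose that $B$ has full rank, satisfies (S), and has $s=s_{\min}(B)\le\varepsilon r/\sqrt M$. The last condition is implied by the event in (3). Let $w_0$ be a unit least right singular vector, and put $F=(B(w_0^\perp))^\perp$. Then $\dim F=r$ and $Bw_0\in F$. Every unit $p\in F$ has $\|B^{\mathsf T}p\|\le s\le\delta\sqrt K$, so (S) applies to it.

Draw $k=Lr$ independent uniform row indices. The sets $\{i:|p_i|\ge\delta/\sqrt M\}$, $p\in F$, are traces of unions of two halfspaces in dimension $r$. They therefore have VC dimension at most $Cr$. For a large absolute integer $L$, Lemma 1(d) shows that, with probability at least $3/4$, every such set with $\|p\|=1$ receives at least $\delta k/2$ draws.

The expected number of repeated draws is at most $k^2/M$. For small $c_2$, there are at most $\delta k/4$ repeats with probability at least $3/4$. Complete the drawn indices at random to a uniform $k$-set $J$. With probability at least $1/2$,
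$$\|p_J\|^2\ge\frac{\delta^3k}{4M}\|p\|^2\quad\text{for all }p\in F.\tag{7}$$

Since $\ker B^{\mathsf T}\subset F$, (7) makes the rows outside $J$ linearly independent. Their common kernel $H_J\subset\mathbb R^K$ then has dimension $h=k-r+1$.

By duality, (7) also supplies a vector $q$ supported on $J$, with projection $Bw_0$ on $F$ and $\|q\|\le Cs\sqrt{M/k}$. As $q-Bw_0\in B(w_0^\perp)$, we have $q=Bw$ with $w\in H_J$ and $\|w\|\ge1$. Let $Z$ be the matrix of the rows in $J$ in an orthonormal basis of $H_J$. We have shown that $s_{\min}(Z)\le C\varepsilon\sqrt k$.

Averaging over $J$ and using exchangeability, the probability in (3) is at most
$$2\,\mathbb P\big(\dim H_J=h,\ s_{\min}(Z)\le C\varepsilon\sqrt k\big)+Ce^{-cK}\tag{8}$$
for a fixed $J$.

*3) The reduced matrix.* Condition on the $M-k\ge K/2$ rows outside $J$. Assume that they satisfy (4) and that $\dim H_J=h$. Let $\varepsilon_0=e^{-c_1K/(2h)}\le\varepsilon\le1$, and put $\Lambda=\max(1,\|Z\|/\sqrt k)$.

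If $s_{\min}(Z)\le\varepsilon\sqrt k$, then $\|Zw\|\le2\varepsilon\sqrt k$ on a spherical cap of radius $\varepsilon/\Lambda$. Its normalized measure is at least $c^h(\varepsilon/\Lambda)^{h-1}$. Hence
$$\mathbb P(s_{\min}(Z)\le\varepsilon\sqrt k)\le C^k\varepsilon^{1-h}\sup_{\|w\|=1}\mathbb E\big[\Lambda^{h-1}e^{-\|Zw\|^2/\varepsilon^2}\big].$$
Let $p,q$ range over $1/4$-nets of the unit spheres of $\mathbb R^k$ and $\mathbb R^h$, with at most $9^{k+h}$ pairs. Then
$$\Lambda^{h-1}\le e^{k\Lambda}\le e^k\sum_{p,q}\exp(2\sqrt k\,p^{\mathsf T}Zq).$$
For each pair, the expectation factors over the rows. By (5), it is at most $\prod_iC\varepsilon e^{4kp_i^2}\le(C\varepsilon)^k$. Therefore
$$\mathbb P(s_{\min}(Z)\le\varepsilon\sqrt k)\le C^k\varepsilon^{k-h+1}\le(C\varepsilon)^r.$$
The final bound is trivial for $\varepsilon>1$. For $\varepsilon<\varepsilon_0$, monotonicity gives the bound $C^re^{-c_1K/(2L)}$, which is at most $e^{-cK}$ for small $c_2$. With (8), this proves (3) for $r\le c_2K$.

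*4) The remaining dimensions.* Let $r>c_2K$, $M\le C_0K$, and $K$ large. Keep only $K+\lfloor c_2K\rfloor-1$ rows. The case just proved gives $s_{\min}(B)\ge c\sqrt M$ with probability $1-Ce^{-cM}$. Lemma 1(a) gives the same for $M\ge C_0K$. This implies (3), which is trivial for $\varepsilon\ge c$ after enlarging $C$. Bounded $M$ is absorbed by the additive term. ∎

### D. An exact identity

Let $B'$ consist of the first $M-1$ rows of $B$, and put $R'=(B'^{\mathsf T}B'+\lambda I)^{-1}$. From now on, $g$ is an independent standard Gaussian vector of $\mathbb R^K$. Define
$$z=UR'^{1/2}g,\qquad\Delta(z)=1-(1+\|z\|^2)\int_0^\infty e^{-t}\varphi(\sqrt{2t}\,z)\,dt .$$
The function $\Delta$ would vanish if $\varphi$ were the Gaussian characteristic function.

**Lemma 5** (Deviation from the Wishart formula). *For every $\lambda>0$,*
$$(M-K-1)\,\mathbb E\operatorname{tr}R+\lambda\,\mathbb E\big[\operatorname{tr}R+(\operatorname{tr}R)^2+\operatorname{tr}R^2\big]=K-M\,\mathbb E\Delta(z).\tag{9}$$

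*Proof.* Let $R_i$ be the resolvent without row $i$. Put $Q_i=b_i^{\mathsf T}R_ib_i$ and $S_i=b_i^{\mathsf T}R_i^2b_i$. The Sherman–Morrison formula gives $Rb_i=R_ib_i/(1+Q_i)$ and $\operatorname{tr}R_i=\operatorname{tr}R+S_i/(1+Q_i)$. Consequently,
$$\sum_i\frac1{1+Q_i}=M-K+\lambda\operatorname{tr}R,\qquad\sum_i\frac{S_i}{(1+Q_i)^2}=\operatorname{tr}R-\lambda\operatorname{tr}R^2.\tag{10}$$
Define
$$D_i=\frac{Q_i-\operatorname{tr}R_i}{1+Q_i}+\frac{2S_i}{(1+Q_i)^2}.$$
By (10),
$$\sum_iD_i=K-(M-K-1)\operatorname{tr}R-\lambda\big[\operatorname{tr}R+(\operatorname{tr}R)^2+\operatorname{tr}R^2\big].$$

It remains to show that $\mathbb ED_M=\mathbb E\Delta(z)$. Condition on $B'$. Put $\tau=\operatorname{tr}R'$ and $f(\lambda)=\mathbb E(1+Q_M)^{-1}$, so that
$$\mathbb ED_M=1-(1+\tau)f+2f'.$$
Let $\Phi(z)$ be the integral in the definition of $\Delta$. Since $\mathbb Ee^{-tQ_M}=\mathbb E\varphi(\sqrt{2t}\,z)$, we have $f=\mathbb E\Phi(z)$. The logarithmic $\lambda$-derivative of the density of $z$ on $V$ is $(\tau-\|z\|^2)/2$. As $\Phi$ is bounded, $2f'=\mathbb E[(\tau-\|z\|^2)\Phi(z)]$. Substitution completes the proof. ∎

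### E. Delocalization

The Gaussian characteristic function dominates $\varphi$ on $[-\pi/2,\pi/2]^N$. To use this, we show that the coordinates of $\bar z=z/\sqrt{1+\|z\|^2}$ are small.

**Lemma 6** (Small coordinates). *Let $M'=M-1\ge K$, $0<\lambda\le1/M'$, and $1\le m\le M'/8$. Then*
$$\mathbb P(\|\bar z\|_\infty^2>Cm/M')\le CM^2e^{-cm}.$$

*Proof.* Put $\bar m=\max(m,M'-K)$ and
$$R(t)=(B'^{\mathsf T}B'+tI)^{-1},\qquad W(t)=t(B'B'^{\mathsf T}+tI)^{-1}.$$
Then $\operatorname{tr}W(t)=M'-K+t\operatorname{tr}R(t)$. Let $t_1=Lm^2/M'$ and $t_2=L\bar m^2/M'$, with a new large constant $L$. We claim that, with probability $1-CMe^{-cm}$,
$$1+\|z\|^2\ge cM'/\bar m,\qquad\operatorname{tr}W(t_1)\ge\bar m.\tag{11}$$

*1) Proof of (11).* Both assertions are immediate if $\bar m>M'/8$. Otherwise put $\tau=\operatorname{tr}R(t_2)$, and form the quantities $Q_i$ for $B'$ at parameter $t_2$. Removing a row increases the trace of the resolvent by at most $1/t_2$. By Lemma 1(b), with probability $1-2Me^{-\bar m}$, all $i$ satisfy
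$$Q_i\le C\big(\tau+2M'/(L\bar m)\big).$$
Suppose that $\tau<M'/(L\bar m)$. For large $L$, we then have $1+Q_i\le3M'/(8\bar m)$. The first identity in (10) would have left side at least $8\bar m/3$ and right side below $2\bar m$.

Thus $\tau\ge M'/(L\bar m)$. Since $\|z\|^2\ge g^{\mathsf T}R(t_2)g$ and $t_2\tau\ge\bar m$, Lemma 1(b) gives the first assertion. The second is clear if $\bar m=M'-K$. Otherwise $t_1=t_2$, and it follows from $t_2\tau\ge\bar m$.

*2) Diagonal resolvent entries.* If $\ell_j<1/M'$, then $z_j^2\le\|z\|^2/M'$. There are at most $M^2$ other indices. For such an index put $\Gamma_j=u_j^{\mathsf T}R(t_1)u_j$, and let $A'$ consist of the first $M'$ rows of $A$. Then
$$\Gamma_j^{-1}=\min\{\|A'v\|^2+t_1\|v\|^2:v\in V,\ v_j=1\}.$$
Write $v=v^0+v'$, where $v'\in V_j=\{v\in V:v_j=0\}$ and the deterministic vector $v^0$ is orthogonal to $V_j$. Minimizing over $v'$ gives
$$\Gamma_j^{-1}\ge(A'v^0)^{\mathsf T}W_j(A'v^0),$$
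where $W_j$ is defined like $W(t_1)$ with $V_j$ in place of $V$. In particular, $W(t_1)\preceq W_j\preceq I$.

The matrix $W_j$ does not involve column $j$ of $A'$. The vector $A'v^0$ is that column plus a combination of the other columns. Condition on those other columns and apply Lemma 1(b). This shows that (11) and $\Gamma_j>4/\bar m$ occur together with probability at most $2e^{-cm}$.

*3) Conclusion.* Assume (11), and that $\Gamma_j\le4/\bar m$ for all these indices. Split $R'^{1/2}g=w'+w''$, where $w'$ lies in the spectral subspace of $B'^{\mathsf T}B'$ for $[0,t_1]$. By Cauchy–Schwarz,
$$\langle u_j,w'\rangle^2\le2t_1\Gamma_j\|z\|^2\le C(m/M')\|z\|^2.$$
Given $B'$, the covariance of $w''$ is at most $2R(t_1)$. So $\langle u_j,w''\rangle^2\le16m/\bar m$, except with probability $2e^{-m}$. By (11), this is at most $C(m/M')(1+\|z\|^2)$. A union bound finishes the proof. ∎

### F. Proofs of Proposition 1 and Corollary 1

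Since $\operatorname{tr}R$ decreases in $\lambda$, we may assume $e^{-c_*M}\le\lambda\le M^{-7}$. We first show that, for small $c_*$ and large $M$,
$$-\lambda^2\le\mathbb E\Delta(z)\le2\,\mathbb E\|\bar z\|_4^4+\lambda^2.\tag{12}$$

*1) The sign of the deviation.* Let $\mathcal H$ be the event that $A'$ satisfies (4), that $\|g\|^2\le4M$, and that $\|\bar z\|_\infty\le\delta_0$. The absolute constant $\delta_0\le1/2$ is chosen below. Lemmas 4 and 6, the latter with $m$ a small multiple of $M$, give $\mathbb P(\mathcal H^c)\le Ce^{-cM}$.

Put $\alpha=1+\|z\|^2$. The substitution $u=\alpha t$ gives
$$\Delta(z)=\int_0^\infty\big[e^{-u}-e^{-u/\alpha}\varphi(\sqrt{2u}\,\bar z)\big]\,du.$$
Split this integral at $u_0=1/(2\|\bar z\|_\infty^2)$, which is at least $1$ on $\mathcal H$. For $|s|\le1$,
$$s^4/12\le-\log\cos s-s^2/2\le s^4/8.$$
Since $1/\alpha+\|\bar z\|^2=1$, the integrand on $[0,u_0]$ lies between
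$$e^{-u}\big(1-e^{-u^2\|\bar z\|_4^4/3}\big)\quad\text{and}\quad\tfrac12e^{-u}u^2\|\bar z\|_4^4.$$
Its integral over $[0,u_0]$ therefore lies between $c\|\bar z\|_4^4$ and $\|\bar z\|_4^4$.

For the remainder, let $v=\sqrt{2t}\,z$. On $\mathcal H$ we have $\|A'v\|^2\le2t\|g\|^2\le8tM$. For $t\le M$ we also have $\|v\|^2\le8M^2/\lambda$, which is in the range of (4). Hence
$$\tfrac12t+\tfrac12\|v\|_{\mathbb T}^2\ge c\min(\alpha t,M).$$
This inequality is trivial for $t>M$. It follows that, for all $u$,
$$e^{-u/\alpha}|\varphi(\sqrt{2u}\,\bar z)|\le e^{-cu}+e^{-u/(2\alpha)}e^{-cM}.$$
The integral over $u>u_0$ is thus at most $Ce^{-cu_0}+2\alpha e^{-cM}$ in modulus. Because $\|\bar z\|_4\ge\|\bar z\|_\infty$, a small choice of $\delta_0$ makes $Ce^{-cu_0}$ smaller than the integral over $[0,u_0]$. On $\mathcal H$, therefore,
$$-2\alpha e^{-cM}\le\Delta(z)\le2\|\bar z\|_4^4+2\alpha e^{-cM}.$$
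Always $|\Delta|\le2\alpha$, and $(\mathbb E\alpha^2)^{1/2}\le CM/\lambda$. By Cauchy–Schwarz, the exceptional terms contribute at most $CMe^{-cM}/\lambda$ in total. For small $c_*$ and large $M$ this is at most $\lambda^2$, which proves (12).

*2) Proof of the upper bound.* Jensen's inequality gives $\mathbb E\operatorname{tr}R\ge K/(M+\lambda)$. By (9) and (12),
$$(M-K-1)\,\mathbb E\operatorname{tr}R\le K+M\lambda^2-\frac{\lambda K}{M+\lambda}\le K.$$
This is (1).

*3) Proof of the lower bound.* We have $\mathbb E\|\bar z\|^2\le\min(1,\mathbb E\operatorname{tr}R')\le CK/M$. For $K\ge M/2$ this is trivial. Otherwise it follows from Proposition 2, which gives $s_{\min}(B')^2\ge cM$ with probability $1-Ce^{-cM}$. Lemma 6 with $m=C\log M$ now yields
$$\mathbb E\|\bar z\|_4^4\le\frac{C\log M}{M}\,\mathbb E\|\bar z\|^2+M^{-3}.$$
By (12), $M\,\mathbb E\Delta\le CK\log M/M$.

Let $s=s_{\min}(B)$. Since $M-K+1\ge3$, Proposition 2 implies
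$$\mathbb P(s\le u)\le CM^{3/2}u^3+Ce^{-cM}.\tag{13}$$
Integrating this tail gives
$$\mathbb E\frac{\lambda}{(s^2+\lambda)^2}\le CM^{3/2}\lambda^{1/2}+Ce^{-cM}/\lambda\le CM^{-2}.$$
Hence $\lambda\,\mathbb E(\operatorname{tr}R)^2\le CK/M$ and $\lambda\,\mathbb E\operatorname{tr}R^2\le CK/M^2$. By (1), $\lambda\,\mathbb E\operatorname{tr}R\le\lambda K$. Inserting these bounds in (9) proves (2). ∎

*4) Proof of Corollary 1.* Given $A$ and $\theta$, the vector $Ex+n$ is centered with covariance $(\sigma_E^2\|\theta\|^2+\sigma_n^2)I$. Therefore
$$\mathrm{mse}_0=\nu\,\mathbb E[\operatorname{tr}R-\lambda\operatorname{tr}R^2]+\lambda^2\,\mathbb E\|R\theta_\Omega\|^2/p_x .$$
When $\lambda\le\nu$, the last term lies between $0$ and $\nu\lambda\,\mathbb E\operatorname{tr}R^2$. Part (a) follows from Proposition 1.

For (b), take $\lambda=e^{-c_*M}$. The conditional error is $\nu\,\mathbb E[\operatorname{tr}(B^{\mathsf T}B)^{-1}\mid\mathcal G]$. On $\mathcal G$,
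$$R\preceq(B^{\mathsf T}B)^{-1}\preceq(1+\sqrt\lambda)R.$$
By (13), $\mathbb P(\mathcal G^c)\le Ce^{-cM}$, and
$$\mathbb E[\operatorname{tr}R;\mathcal G^c]\le CK\big(M^{3/2}\lambda^{1/4}+e^{-cM}/\lambda\big).$$
The constant $c$ in this display is that of (13), so the right side is exponentially small. Proposition 1 completes the proof. ∎

## IV. Exact Examples

Two examples show that the restrictions above are needed.

*1) The relative error.* For $K=1$ and $\Psi=I$, we have $\operatorname{tr}R=1/(M+\lambda)$. Its ratio to the Gaussian value is $(M-2)/(M+\lambda)$. So the error in (2) cannot be $o(1/M)$.

*2) The regularization.* Let $N\ge K+1$. Give $U$ the columns $e_1\cos\beta+e_2\sin\beta$ and $e_3,\dots,e_{K+1}$. The first two columns of $A$ are opposite with probability $2^{-M}$.

At $\beta=\pi/4$, this event makes $B$ singular. The additive term in (3) is therefore necessary. Moreover $\mathbb E\operatorname{tr}R\ge2^{-M}/\lambda$, so (1) fails when $\lambda<2^{-M}(M-K-1)/K$.

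For $\beta$ close to but different from $\pi/4$, require also that columns $1,3,\dots,K+1$ of $A$ be linearly independent. The combined event has a positive probability that does not depend on $\beta$. On it, $B$ has full rank and
$$\operatorname{tr}(B^{\mathsf T}B)^{-1}\ge\frac1{M(\cos\beta-\sin\beta)^2}.$$
Thus, for every $M>K$, the mean least squares gain is unbounded over bases, even after conditioning on full rank.

## V. Related Work

For $\Psi=I$ and large $\gamma$, the coefficient of $\nu$ is estimated in [15] to lie between $1/\gamma$ and approximately $1/\gamma+1/\gamma^2$. Under the conditions of Corollary 1, it equals $(1+o(1))/\gamma_G$ in every basis.

For general isotropic rows, Mourtada [10] proves a universal lower bound on the mean least squares error. His upper bounds need a small-ball condition, which discrete laws fail. Dereziński et al. [4] control the inverse covariance of sub-Gaussian sketches on a good event when $M\ge CK$. Oymak and Tropp [11] and Chenakkod et al. [2] obtain embedding guarantees close to the threshold, with $M\ge(1+\delta)K$ for a subspace. These upper bounds do not reach a bounded number of spare measurements.

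Proposition 2 extends the work of Rudelson and Vershynin [12], [13]. For square matrices with independent signs, sharper constants are known [5], [7], [8], [16], and we do not improve those. Yang [18] allows a deterministic factor on the long side of the matrix, with an ambient dimension comparable to that side. This overlaps with Proposition 2 when $M=K$ and $N=O(K)$. To our knowledge, neither (1) nor (3) was known for arbitrary $U$.

Several ingredients have established origins:

- Compressible vectors, levels of arithmetic structure, and reduction to a smaller matrix come from [12], [13]. Here Lemma 3 replaces the counting of lattice points, which would depend on $N$, and the reduction uses rows because the columns of $B$ are dependent.
- Leave-one-out identities such as (10) are standard; see [10].
- The distance argument in Lemma 6 is a standard route to delocalization.
- With $\Delta=0$, identity (9) is a case of the Stein–Haff identity for Wishart matrices.

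The comparison (1) rests on writing the Bernoulli deviation from the Stein–Haff identity as a difference of characteristic functions integrated against a positive weight.

## VI. Conclusion

For large $M$ and $M\ge K+2$, an exponentially small regularization makes the Bernoulli oracle gain no larger than the Gaussian one in every orthonormal basis. The two gains then differ by a relative amount $O(\log M/M)$. The least singular value also has a tail of Gaussian order in every basis, up to an exponentially small term. The best constant $c_*$ and the dependence of the $1/M$ correction on the basis are not determined here.
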